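# A Short Proof of the Central Limit Theorem for Finely Stratified Survey Experiments

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short proof of the central limit theorem of Cytrynbaum (2026) for experiments that use matched $k$-tuples both to select participants and to assign treatment. We show that a stratified stage can be replaced by independent coin flips and an oracle regression adjustment without changing the limit law. Two such replacements turn the estimator into an iid average, so the classical central limit theorem finishes the proof. The argument needs no conditional or martingale limit theorem, no Lindeberg condition, and no law of large numbers. It keeps the original hypotheses: outcomes have two moments, propensities may vary with covariates, and no smoothness is assumed.

## 1 Introduction

Experimenters often randomize twice, first to decide who takes part and then to decide who is treated. Fine stratification carries out each randomization within small groups of similar units. This improves precision, but it makes the observations dependent, in a pattern determined by all the covariates at once.

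For example, suppose eligible units are matched in fives, and three of each five are enrolled. The enrolled units are matched afresh into triples, and one of each triple is treated. The triples depend on the outcome of the first lottery and cut across the original groups. The main theorem of Cytrynbaum (2026, Theorem 4.2), a paper first circulated in 2021, shows that inverse propensity weighting is nevertheless asymptotically normal. Its limiting variance is the one obtained by adjusting for the true regression functions.

Our proof rests on one observation. Consider a stage that draws indicators $A_i$ for units $i\in S$, with covariates $X_i$ and propensity $r(X_i)$. Fine stratification balances functions of the covariates, in the sense that

$$
\frac1{\sqrt n}\sum_{i\in S}\bigl(A_i-r(X_i)\bigr)\,b_n(X_i)=o_p(1)\qquad\text{whenever } b_n \text{ converges in } L^2. \tag{1.1}
$$

Existing proofs apply this property to regression functions, and then develop a separate limit theory for the residuals. But *the conditional characteristic function of a residual is also a function of the covariates*, so the design balances it too. Indeed, if $E[\epsilon\mid X]=0$ and $E[\epsilon^2]<\infty$, then $\sqrt n\,(E[e^{\mathrm it\epsilon/\sqrt n}\mid X]-1)\to0$ in $L^2$. A second use of (1.1) therefore takes the place of the separate limit theory.

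Section 2 defines the designs. The rest of the paper does the following:

1. In Section 3, we recall the matching algorithm that makes these designs feasible, and condense the proof of its guarantee. The central limit theorem does not depend on this section.
2. In Section 4, we state the central limit theorem and the replacement principle behind it. The full proof is in Appendix B.2.
3. In Section 4.1, we apply the same principle to stages that use different covariates, and to the average effect among the eligible units.

### 1.1 Related Literature

The designs, the algorithm and the three theorems below are due to Cytrynbaum (2026). So is the use of Lipschitz approximation to obtain balance without smoothness. Our Lemma B.1 is a streamlined form of his Lemma C.4, stated for a sequence of functions. His proof of normality splits the estimation error into population, sampling and assignment terms. For the last two, it conditions on all potential outcomes and uses a conditional martingale limit theorem. This requires Lindeberg conditions and weak laws for within-group squares and cross products. A further lemma joins the three limits.

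A second route conditions on covariates and assignments, which makes the residuals independent. It is used for matched pairs by Bai, Romano and Shaikh (2022), and for larger groups by Bai, Liu and Tabord-Meehan (2024) and Bai, Liu, Shaikh and Tabord-Meehan (2026). These papers treat one stage under Lipschitz conditions. The last calls the fixed-function version of (1.1) fast balancing, and notes that Cytrynbaum's approximation removes the Lipschitz condition. We borrow their conditioning and their decomposition into a conditional mean, an imbalance and a residual.

Combining that route with Cytrynbaum's balance lemma gives the shortest proof we can assemble from earlier work. After balance, it still needs four steps: a law of large numbers for the conditional variance, a Lindeberg condition, a conditional form of the Lindeberg–Feller theorem, and an argument joining a conditional limit to an unconditional one, as in Chen and Rao (2007). Here all four are replaced by an elementary product inequality and a second use of the balance lemma.

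Comparing a dependent design with an independent one is an old idea. See the couplings of Hájek (1960) and, for coarse strata, Bugni, Canay and Shaikh (2018). Closest in spirit is the reference Poisson experiment of Chiba and Morikawa (2026), who obtain normality from a conditional Lindeberg–Feller argument and a law of large numbers. The product inequality we use is classical in the theory of infinitely divisible laws (Feller, 1971, Chapter XVII). The iid summands we arrive at are augmented weighting scores in the sense of Robins, Rotnitzky and Zhao (1994).

## 2 Setting and Designs

The eligible units $i\in[n]=\{1,\dots,n\}$ have iid data $W_i=(\psi_i,Y_i(0),Y_i(1))$, consisting of covariates $\psi_i\in\mathbb R^v$ and potential outcomes. The indicator $T_i$ records enrollment. An enrolled unit receives treatment $D_i\in\{0,1\}$ and reveals $Y_i=Y_i(D_i)$. Write $W_{1:n}=(W_i)_{i=1}^n$ and $E_n[a_i]=n^{-1}\sum_{i=1}^na_i$. With $\tau=Y(1)-Y(0)$, the estimands are $\mathrm{ATE}=E[\tau]$ and $\mathrm{SATE}=E_n[\tau_i]$.

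We define a single stage in notation that covers both sampling and assignment.

**Definition 2.1** (Local Randomization). Let $W_i$ be iid random vectors, let $X_i$ be a fixed measurable vector-valued function of $W_i$, and let $r$ be measurable with values in $[0,1]$. Let $\mathcal G_n$ be a random partition of a random set $S\subseteq[n]$ into groups, each marked *full* or *remainder*. We write $A\sim\mathrm{Loc}(X,r)$ on $S$ if the binary variables $(A_i)_{i\in S}$ and the partition satisfy:

1. *Tight matching.* The partition is independent of $W_{1:n}$ given $X_{1:n}$. With $\bar X_g$ the mean of $X_i$ over $g$,
$$
F(\mathcal G_n)=\frac1n\sum_{g\in\mathcal G_n}\sum_{i\in g}|X_i-\bar X_g|_2^2=o_p(1).
$$
2. *Complete randomization.* On each group, $r(X_i)$ takes a single value $r_g$. Given $(W_{1:n},\mathcal G_n)$, the groups are randomized independently. In a full group, a uniformly chosen subset of size $r_g|g|$ receives $A_i=1$. In a remainder group, the $A_i$ are iid Bernoulli$(r_g)$. The number $R_n$ of units in remainder groups is $o_p(n)$.

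**Experiment Design.** Fix measurable propensities $q(\psi)\in(0,1]$ and $p(\psi)\in(0,1)$, each with finitely many rational values. The experiment draws $T\sim\mathrm{Loc}(\psi,q)$ on $[n]$, and then $D\sim\mathrm{Loc}(\psi,p)$ on $\{i:T_i=1\}$.

This includes every design covered by Cytrynbaum's theorem. There $R_n$ is bounded, and the sampling groups are computed from $\psi_{1:n}$ and independent tie-breaking variables. The assignment groups may also use $T_{1:n}$. The joint law of the tie-breaking variables and $T_{1:n}$ given $W_{1:n}$ depends only on $\psi_{1:n}$, so both partitions have the conditional independence required above. Assignment groups may or may not be nested within levels of $q$.

## 3 Algorithm and Match Quality Guarantee

Cytrynbaum (2026) constructs tight partitions as follows. The units to be matched, which may form any random subset of $[n]$, are divided into a fixed number of propensity strata. In a stratum with fixed tuple size $k$:

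1. *Preprocessing.* Set aside fewer than $k$ units as a remainder, so that the number $N$ left is a multiple of $k$. Drop constant coordinates, and map the range of each other coordinate affinely onto $[0,1]$.
2. *Spatial sorting.* Cut $[0,1]^v$ into $m^v$ equal cubes and number them in snake order. For $v=1$ this is left to right. For $v\ge2$ it visits successive layers in the $(v-1)$-dimensional order, reversing direction in alternate layers. Sort the units by cube number and group them $k$ at a time.
3. *Polishing.* Run any number of balanced $k$-means steps (Malinen and Fränti, 2014). Each step assigns $k$ units to each current centroid so as to minimize total squared distance, then recomputes the centroids.

The grid size $m$ minimizes the rescaled within-group sum of squares over any finite set containing

$$
m_0=\max\Bigl\{1,\ \bigl\lfloor\bigl(N/(k\max\{v-1,1\})\bigr)^{1/(v+1)}\bigr\rfloor\Bigr\}.
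$$

**Theorem 3.1** (Algorithm Guarantee). *If $E|\psi|_2^\alpha<\infty$ for some $\alpha>v+1$, the resulting partition has $F(\mathcal G_n)=o_p(n^{2/\alpha-2/(v+1)})=o_p(1)$.*

The proof in Appendix A follows Cytrynbaum's geometric argument, which builds on Bai, Romano and Shaikh (2022). We shorten it by tracking one number per group instead of every pair of units.

## 4 Asymptotic Theory

The only condition on the distribution of the data is the following.

**Assumption 4.1.** $Y(0)$ and $Y(1)$ are square integrable.

**Estimation.** The inverse propensity weighted estimator is

$$
\widehat\theta=E_n\left[\frac{T_i}{q(\psi_i)}\left(\frac{D_iY_i}{p(\psi_i)}-\frac{(1-D_i)Y_i}{1-p(\psi_i)}\right)\right],
$$

where units with $T_i=0$ contribute zero. Put $c(\psi)=E[\tau\mid\psi]$ and $\sigma_d^2(\psi)=\operatorname{Var}(Y(d)\mid\psi)$.

**Theorem 4.2** (CLT). *Under Assumption 4.1 and the design of Section 2, $\sqrt n(\widehat\theta-\mathrm{ATE})\Rightarrow\mathcal N(0,V)$, where*

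$$
V=\operatorname{Var}(c(\psi))+E\left[\frac1{q(\psi)}\left(\frac{\sigma_1^2(\psi)}{p(\psi)}+\frac{\sigma_0^2(\psi)}{1-p(\psi)}\right)\right].
$$

For $q=1$, this variance is the efficiency bound of Hahn (1998). The case $V=0$ is allowed.

**Replacing a Stage.** Write $U_n\simeq U_n'$ if $E[e^{\mathrm itU_n}]-E[e^{\mathrm itU_n'}]\to0$ for every real $t$. The next result says that a stratified stage behaves like independent randomization with the imbalance subtracted.

**Proposition 4.3** (Replacement). *Let $A\sim\mathrm{Loc}(X,r)$ on $S$. Let $Z(0),Z(1)$ be square-integrable real functions of $W$, and put $b(X)=E[Z(1)-Z(0)\mid X]$. Take iid uniform variables $\xi_i$ on $(0,1)$, independent of the data and the design, and define*

$$
A_i^*=\mathbf 1(\xi_i\le r(X_i)),\qquad Z_i^*=Z_i(A_i^*)-\bigl(A_i^*-r(X_i)\bigr)b(X_i). \tag{4.1}
$$

*Then*

$$
\frac1{\sqrt n}\sum_{i\in S}Z_i(A_i)\ \simeq\ \frac1{\sqrt n}\sum_{i\in S}Z_i^*. \tag{4.2}
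$$

*This remains true if $n^{-1/2}\sum_{i\notin S}\zeta(W_i)$ is added to both sides, for any measurable real function $\zeta$.*

To prove Theorem 4.2, we apply the proposition to the assignment stage and then to the sampling stage. What remains is a sum of $n$ iid variables with mean $\mathrm{ATE}$ and variance $V$.

**Remark 4.4** (Role of the Design). The proof of Proposition 4.3 uses two facts about the design: it is independent of the data given the covariates, and it satisfies (1.1). The groups appear only in the verification of (1.1), which needs no bound on their sizes.

### 4.1 Extensions

Cytrynbaum derives Theorem 4.2 from a more general result, his Theorem C.6, in which the two stages use different covariates. The same two replacements prove that result, together with the limit law for the SATE in his Section 4.1.

Let $W=(\psi_2,Y(0),Y(1))$ and $\psi_1=f(\psi_2)$ for a measurable $f$. Here the subscripts label stages. Abbreviate $q=q(\psi_1)$ and $p=p(\psi_2)$, with finitely many rational values as before, and put $\bar Y=(1-p)Y(1)+pY(0)$.

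**Theorem 4.5** (CLT, Two Sets of Covariates). *Impose Assumption 4.1. Let $T\sim\mathrm{Loc}(\psi_1,q)$ on $[n]$ and $D\sim\mathrm{Loc}(\psi_2,p)$ on $\{i:T_i=1\}$. Then*

$$
\sqrt n(\widehat\theta-\mathrm{ATE})\Rightarrow\mathcal N(0,V_1+V_2+V_3),\qquad \sqrt n(\widehat\theta-\mathrm{SATE})\Rightarrow\mathcal N(0,V_2+V_3),
$$

*where*

$$
V_1=\operatorname{Var}(\tau),\qquad V_2=E\left[\frac{1-q}{q}\operatorname{Var}(\tau\mid\psi_1)\right],\qquad V_3=E\left[\frac{\operatorname{Var}(\bar Y\mid\psi_2)}{q\,p(1-p)}\right].
$$

## A Proof of Matching Algorithm Guarantee

*Proof of Theorem 3.1.* Fix a stratum with $N>0$. Dropping coordinates only improves the bound below, so suppose none is dropped. Constants $C$ depend only on $v$, the tuple sizes and the number of strata.

First take $m=m_0$ and work in rescaled coordinates. Consecutive cubes share a face, by induction on $v$, since each layer starts next to the cube where the previous layer ended. Let $\Delta_g$ be the largest cube number in group $g$ minus the smallest. Because the units are sorted, $\sum_g\Delta_g\le m^v$. The squared range of any coordinate within $g$ is at most

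$$
\min\{1,(1+\Delta_g)/m\}^2\le m^{-2}+2\Delta_g/m.
$$

The inequality is clear for $\Delta_g=0$, and follows from $\min\{1,x\}^2\le x$ for $\Delta_g\ge1$. Since $m_0\asymp N^{1/(v+1)}$, the within-group sum of squares is at most

$$
v\,(Nm^{-2}+2km^{v-1})\le Cn^{1-2/(v+1)}.
$$

The adaptive choice of $m$ cannot increase this sum. Neither can a polishing step, since the old assignment is feasible and centroids minimize sums of squared distances.

Let $M_n=2\max_{i\le n}|\psi_i|_2$. Undoing the rescaling multiplies the sum by at most $M_n^2$, and the remainder adds at most $kM_n^2$. Summing over strata gives $F(\mathcal G_n)\le CM_n^2n^{-2/(v+1)}$. Finally, $M_n=o_p(n^{1/\alpha})$, because for every $\eta>0$ a union bound gives

$$
P\Bigl(\max_{i\le n}|\psi_i|_2^\alpha>\eta n\Bigr)\le\eta^{-1}E\bigl[|\psi|_2^\alpha\,\mathbf 1(|\psi|_2^\alpha>\eta n)\bigr]\to0. \qquad\blacksquare
$$

## B Proofs

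### B.1 Notation

For a complex function $b$ of the covariates, write $\|b\|^2=E|b(X)|^2$ and

$$
B_n(b)=\frac1{\sqrt n}\sum_{i\in S}\bigl(A_i-r(X_i)\bigr)b(X_i).
$$

The relation $\simeq$ is transitive, is preserved when the same constant $a_n$ is subtracted from both sides, and holds whenever $U_n-U_n'=o_p(1)$.

We use three textbook facts.

- *The iid central limit theorem.* If $\Psi_i$ are iid with finite variance, then $n^{-1/2}\sum_{i\le n}(\Psi_i-E\Psi)\Rightarrow\mathcal N(0,\operatorname{Var}\Psi)$.
- *Lévy's continuity theorem.* Weak convergence to a given law is equivalent to pointwise convergence of characteristic functions. Thus $U_n\simeq U_n'$ and $U_n'\Rightarrow U$ imply $U_n\Rightarrow U$.
- *Bounded Lipschitz functions are dense in $L^2(X)$.* By regularity of the law of $X$, indicators of closed sets $K$ span a dense subspace. Each is the decreasing limit of $(1-j\operatorname{dist}(x,K))_+$ as $j\to\infty$.

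### B.2 Asymptotics

**Strategy.** We first prove the balance property (1.1) and a product inequality. Together they give Proposition 4.3, which we then apply once to each stage.

**Lemma B.1** (Balance). *If $A\sim\mathrm{Loc}(X,r)$ on $S$ and $b_n\to b$ in $L^2(X)$, then $B_n(b_n)=o_p(1)$.*

*Proof.* Condition on $\mathcal H_n=\sigma(W_{1:n},\mathcal G_n)$. In a full group of size $k\ge2$, the $A_i$ are exchangeable with mean $r_g$ and constant sum. Their pairwise covariance is therefore $-r_g(1-r_g)/(k-1)$. For complex numbers $x_i$, this gives

$$
E\Bigl[\Bigl|\sum_{i\in g}(A_i-r_g)x_i\Bigr|^2\Bigm|\mathcal H_n\Bigr]=\frac{r_g(1-r_g)}{k-1}\Bigl(k\sum_{i\in g}|x_i|^2-\Bigl|\sum_{i\in g}x_i\Bigr|^2\Bigr)\le\sum_{i\in g}|x_i|^2.
$$

The same upper bound is immediate for singletons and remainder groups. In a full group $\sum_{i\in g}(A_i-r_g)=0$, so we may subtract a common constant from the $x_i$. The group sums are conditionally independent and centered, and hence

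$$
E\bigl[|B_n(\beta)|^2\mid\mathcal H_n\bigr]\le\frac1n\sum_{g\in\mathcal G_n}\sum_{i\in g}|\beta(X_i)-\gamma_g|^2 \tag{B.1}
$$

for every $\beta\in L^2(X)$ and any $\mathcal H_n$-measurable numbers $\gamma_g$ that vanish on remainder groups.

Taking all $\gamma_g=0$ gives $E|B_n(\beta)|^2\le\|\beta\|^2$. If $\beta$ is bounded and Lipschitz, take instead $\gamma_g=\beta(\bar X_g)$ on full groups. The right side of (B.1) is then at most

$$
\operatorname{Lip}(\beta)^2F(\mathcal G_n)+\sup|\beta|^2R_n/n=o_p(1).
$$

So $B_n(\beta)=o_p(1)$, by the conditional Chebyshev inequality and bounded convergence. Writing $B_n(b_n)=B_n(\beta)+B_n(b_n-\beta)$, we obtain, for each $\eta>0$,

$$
\limsup_nP\bigl(|B_n(b_n)|>2\eta\bigr)\le\|b-\beta\|^2/\eta^2.
$$

By density, the right side can be made arbitrarily small. $\blacksquare$

**Lemma B.2** (Products). *For finitely many complex numbers with $|1+u_i|\le1$ and $|1+w_i|\le1$,*

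$$
\Bigl|\prod_i(1+u_i)-\prod_i(1+w_i)\Bigr|\le\Bigl|\sum_i(u_i-w_i)\Bigr|+\frac12\sum_i\bigl(|u_i|^2+|w_i|^2\bigr).
$$

*Proof.* All $u_i$ and $w_i$ lie in the half-plane $\operatorname{Re}z\le0$. There $|e^z|\le1$, so the exponential is 1-Lipschitz and $|e^z-1-z|\le|z|^2/2$. Changing one factor at a time gives $|\prod_i(1+u_i)-\exp(\sum_iu_i)|\le\frac12\sum_i|u_i|^2$, and likewise for $w$. The two exponentials differ by at most $|\sum_i(u_i-w_i)|$. $\blacksquare$

*Proof of Proposition 4.3.* For $a\in\{0,1\}$, let $\mu_a(X)=E[Z(a)\mid X]$ and $\epsilon(a)=Z(a)-\mu_a(X)$. Put $\mu=r\mu_1+(1-r)\mu_0$. Since $b=\mu_1-\mu_0$,

$$
Z(a)=\mu(X)+(a-r(X))\,b(X)+\epsilon(a),\qquad Z^*=\mu(X)+\epsilon(A^*). \tag{B.2}
$$

Lemma B.1 gives $B_n(b)=o_p(1)$. With $U_n=n^{-1/2}\sum_{i\in S}\mu(X_i)$, it therefore suffices to show

$$
U_n+\frac1{\sqrt n}\sum_{i\in S}\epsilon_i(A_i)\ \simeq\ U_n+\frac1{\sqrt n}\sum_{i\in S}\epsilon_i(A_i^*). \tag{B.3}
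$$

Fix $t$ and define

$$
h_{a,n}(X)=E\bigl[\sqrt n\,(e^{\mathrm it\epsilon(a)/\sqrt n}-1)\bigm|X\bigr].
$$

The integrand tends to $\mathrm it\epsilon(a)$ pointwise and has modulus at most $|t\epsilon(a)|$, so it converges in $L^2$. Conditional expectation is an $L^2$ contraction and $E[\epsilon(a)\mid X]=0$. Hence $\|h_{a,n}\|\to0$.

Now condition on $\mathcal F_n=\sigma(X_{1:n},S,(A_i)_{i\in S})$. By Definition 2.1, the design is independent of $W_{1:n}$ given $X_{1:n}$. So given $\mathcal F_n$, the pairs $(W_i,\xi_i)$ are independent, and the $i$th has the law of $(W,\xi)$ given $X=X_i$. The conditional characteristic functions of the two residual sums in (B.3) are thus $\prod_{i\in S}(1+u_i)$ and $\prod_{i\in S}(1+w_i)$, where

$$
u_i=\frac{A_ih_{1,n}(X_i)+(1-A_i)h_{0,n}(X_i)}{\sqrt n},\qquad w_i=\frac{r(X_i)h_{1,n}(X_i)+(1-r(X_i))h_{0,n}(X_i)}{\sqrt n}.
$$

Each factor is a value of a characteristic function, so it has modulus at most one. By Lemma B.2, the products differ by at most

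$$
\bigl|B_n(h_{1,n}-h_{0,n})\bigr|+E_n\bigl[|h_{0,n}(X_i)|^2+|h_{1,n}(X_i)|^2\bigr].
$$

The first term is $o_p(1)$ by Lemma B.1. The second has mean $\|h_{0,n}\|^2+\|h_{1,n}\|^2\to0$. The difference of the products is bounded by 2, so it tends to zero in $L^1$. Multiplying it by the $\mathcal F_n$-measurable factor $e^{\mathrm itU_n}$ and taking expectations proves (B.3).

For the final claim, the units outside $S$ are independent of those in $S$ given $\mathcal F_n$. The added sum therefore multiplies both products by the same factor, of modulus at most one. $\blacksquare$

*Proof of Theorem 4.2.* The propensities take finitely many values, so $1/q$, $1/p$ and $1/(1-p)$ are bounded. All variables below are therefore square integrable.

*Assignment stage.* Apply Proposition 4.3 to $D$ on $S=\{i:T_i=1\}$, with $X=\psi$ and

$$
Z(1)=\frac{Y(1)}{qp},\qquad Z(0)=-\frac{Y(0)}{q(1-p)}.
$$

Call the coin flips $D_i^*$. By (B.2), $Z^*=\Phi/q$, where

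$$
\Phi=c(\psi)+\frac{D^*}{p}\bigl(Y(1)-E[Y(1)\mid\psi]\bigr)-\frac{1-D^*}{1-p}\bigl(Y(0)-E[Y(0)\mid\psi]\bigr).
$$

Thus $\sqrt n\,\widehat\theta\simeq n^{-1/2}\sum_{i=1}^nT_i\Phi_i/q(\psi_i)$. Given $\psi$, the coin $D^*$ is Bernoulli$(p)$ and independent of the outcomes, so

$$
E[\Phi\mid\psi]=c(\psi),\qquad\operatorname{Var}(\Phi\mid\psi)=\frac{\sigma_1^2(\psi)}p+\frac{\sigma_0^2(\psi)}{1-p}.
$$

*Sampling stage.* Append to $W_i$ the uniform variable that generated $D_i^*$. These uniforms are independent of the data and the design, so $T$ still satisfies Definition 2.1 for the enlarged iid data. Apply Proposition 4.3 to $T$ on $[n]$, with $Z(1)=\Phi/q$, $Z(0)=0$ and fresh coin flips $T_i^*$. By (B.2) and transitivity,

$$
\sqrt n\,\widehat\theta\simeq\frac1{\sqrt n}\sum_{i=1}^n\Psi_i,\qquad\Psi=c(\psi)+\frac{T^*}{q}\bigl(\Phi-c(\psi)\bigr).
$$

The $\Psi_i$ are iid, with mean $\mathrm{ATE}$ and variance $\operatorname{Var}(c(\psi))+E[\operatorname{Var}(\Phi\mid\psi)/q]=V$. Subtract $\sqrt n\,\mathrm{ATE}$ from both sides and apply the iid central limit theorem. $\blacksquare$

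### B.3 Extensions

*Proof of Theorem 4.5.* Make the same two replacements, with $X=\psi_2$ at the assignment stage and $X=\psi_1$ at the sampling stage. At the assignment stage, $qZ(a)=\tau+(a-p)\bar Y/(p(1-p))$, and $q$ is a function of $\psi_2$. So (4.1) gives $Z^*=\Phi/q$ with

$$
\Phi=\tau+\frac{D^*-p}{p(1-p)}\bigl(\bar Y-E[\bar Y\mid\psi_2]\bigr).
$$

Let $c_1=E[\tau\mid\psi_1]$, which equals $E[\Phi\mid\psi_1]$. The sampling stage then gives $\sqrt n\,\widehat\theta\simeq n^{-1/2}\sum_i\Psi_i$, where

$$
\Psi=c_1+\frac{T^*}q(\Phi-c_1)=\tau+\Bigl(\frac{T^*}q-1\Bigr)(\tau-c_1)+\frac{T^*}q(\Phi-\tau).
$$

In the last expression, the second term has mean zero given $W$, and the third has mean zero given $(W,T^*)$. The three terms are therefore uncorrelated. Their variances are $V_1$, $V_2$ and $V_3$, because

$$
E\Bigl[\Bigl(\frac{T^*}q-1\Bigr)^2\Bigm|W\Bigr]=\frac{1-q}q,\qquad E\Bigl[\Bigl(\frac{T^*(D^*-p)}{q\,p(1-p)}\Bigr)^2\Bigm|W\Bigr]=\frac1{q\,p(1-p)}.
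$$

The iid central limit theorem gives the result for the ATE.

For the SATE, subtract $\tau$ from both $Z(0)$ and $Z(1)$ in each replacement, and take $\zeta=-\tau$ at the assignment stage. This leaves $b$ unchanged, so by (4.1) it subtracts $\tau$ from $Z^*$. Hence

$$
\sqrt n(\widehat\theta-\mathrm{SATE})\simeq\frac1{\sqrt n}\sum_{i=1}^n\Bigl(\frac{T_i\Phi_i}{q(\psi_{1,i})}-\tau_i\Bigr)\simeq\frac1{\sqrt n}\sum_{i=1}^n(\Psi_i-\tau_i).
$$

The last summands are iid with mean zero and variance $V_2+V_3$, and the iid central limit theorem applies again. $\blacksquare$
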